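# Tight Approximation Ratios for Min-Friending with Repeated Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Min-Friending problem measures the exposure of a social network by the expected number of friend requests that a socialbot needs to collect expected benefit $Q$. Li, Smith, Pan, Dinh and Thai state a ratio of $\delta\ln Q$ for reaching $Q-1$, where $\delta$ is the largest factor by which mutual friends raise an acceptance probability. We find the optimal coefficient of $\ln Q$ when refused requests may be repeated and acceptance probabilities are bounded below by a constant. If refusals are final, no efficient algorithm can guarantee $Q-1$ at any cost, unless $NP\subseteq BPP$. For reciprocal friendships, and acceptance that saturates at a fixed number of mutual friends, we remove $\delta$ and obtain $\ln Q+O(\ln\ln Q)$. For arbitrary directed networks and fixed $\varepsilon>0$ we obtain $(\delta_1+\varepsilon)\ln Q+O(1)$, where $\delta_1$ counts only the increase beyond the first mutual friend. Both coefficients are optimal unless $NP\subseteq BPP$. Both algorithms reach $Q-1$, and they reach the full quota $Q$ when benefits are integers. For the acceptance function fitted to Facebook data, the coefficient falls from $5.55$ to $1$ and $2.96$, respectively.

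**Index Terms**—Socialbot Attacks; Adaptive Algorithms; Non-Submodularity; Stochastic Covering; Hardness of Approximation.

## 1 Introduction

A socialbot gathers private data by persuading users of an online social network to befriend it. Measurements on Facebook show that users accept more readily when they share friends with the bot [2]. A request therefore has two effects: it may yield information now, and it may make later requests more likely to succeed. An assessment of vulnerability has to account for both.

Li et al. [1] formalized this assessment as *Min-Friending*: minimize the expected number of requests needed for expected benefit $Q$, in a network whose links are revealed as the attack proceeds. Their main result [1, Theorem 4] states that the greedy algorithm AReST reaches $Q-1$ with ratio $\delta\ln Q$. Their lower bound is $(1-o(1))\ln Q$. This leaves open whether the factor $\delta$ is necessary. It also leaves the missing unit of benefit, which they describe as hard to recover.

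We answer both questions. Let $\delta_m$ be the largest factor by which an acceptance probability can still grow once a user has $m$ mutual friends with the bot, so that $\delta=\delta_0\ge\delta_1\ge\cdots\ge1$. We allow refused requests to be repeated, and we assume a constant lower bound on acceptance probabilities. The contributions are as follows.

- For reciprocal networks, in which the probabilities of opposite arcs agree up to a constant factor, we obtain the ratio $\delta_M\ln Q+O(\ln\ln Q)$ for every fixed $M$ (Theorem 2). The fitted model of [1] has $\delta_{36}=1$.
- For arbitrary directed networks, with no restriction on degrees or arc probabilities, we obtain $(\delta_1+\varepsilon)\ln Q+O(1)$ for every fixed $\varepsilon>0$ (Theorem 3).
- Both algorithms reach expected benefit $Q-1$. They reach $Q$ if every nonzero friend-of-friend benefit is at least $1$.
- For every fixed acceptance function, the coefficients $1$ and $\delta_1$ cannot be lowered unless $NP\subseteq BPP$ (Theorem 1). Under the same assumption, no guarantee of this form is possible in general when refusals are final (Proposition 1).

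**Related Work.** The analysis in [1] uses the primal curvature of Smith and Thai [3]. A related crawling problem with threshold users is studied in [4]. We know of no earlier improvement on $\delta\ln Q$.

Adaptive submodular cover was introduced by Golovin and Krause [5], whose original logarithmic analysis contained an error [6]. The ratio $1+\ln Q$ is known for independent items [7], and $4(1+\ln Q)$ for correlated items [8]. These results concern fixed costs and coverage in every realization. Here the costs depend on earlier outcomes, and the quota constrains an expectation.

Several of our tools come from other problems. Stopping at a threshold on the marginal gain follows Esfandiari et al. [9], and charging prices to covered elements is classical [10]. Borgs et al. [11] add a random neighbor after each greedy step in a local algorithm for dominating set, and Khuller and Yang [12] lower the sampling rate to improve the leading constant. We use such samples to create mutual friends, at a rate that decays during the run. The directed algorithm uses sparse sampling [13], shifting [14] and Talagrand's inequality [15]. The lower bound subsamples the games of Minzer and Zheng [18] in the manner of Trevisan [16] and of Lee and Manurangsi [17].

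**Organization.** Section 2 gives the model and the lower bounds. Section 3 describes the algorithms, Section 4 analyzes them, and Section 5 concludes.

## 2 Problem Models and Preliminaries

### 2.1 Network Models

There is a set $V$ of $n$ users. Each arc $(u,v)$, $u\ne v$, is present independently with a known probability $p_{uv}$. When $u$ becomes a friend of the bot, the bot learns the set $Y_u$ of users $v$ for which $(u,v)$ is present.

**Acceptance Model.** The *mutual friends* of $v$ are the bot's friends $u$ with $v\in Y_u$. With $m$ mutual friends, $v$ accepts a request with probability $a_v(m)\in[1/C,1]$, independently of earlier responses. Each $a_v$ is nondecreasing, with limit $a_v(\infty)$. Put
$$c_v(m)=1/a_v(m),\qquad \delta_m=\max_v\, a_v(\infty)/a_v(m).$$
The Expected Triadic Closure (ETC) model of [1] is
$$a(m)=\min\{1,\rho_0+\rho_1\ln(m+1)\},$$
with fitted values $\rho_0\approx0.18015$ and $\rho_1\approx0.22806$. Arithmetic on input numbers is treated as exact.

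**Benefit Model.** A friend $u$ yields $B_f(u)$, plus $B_i(u,v)\ge0$ for each $v\in Y_u$. A non-friend $v$ with a mutual friend yields $B_{fof}(v)$, where $0\le B_{fof}(v)\le B_f(v)$. Write
$$w_v=B_{fof}(v),\qquad b_u=B_f(u)-w_u+\sum_v p_{uv}B_i(u,v).$$

**Definition 1 (Reciprocity).** *For $0<\lambda\le1$, a network is $\lambda$-reciprocal if $p_{vu}\ge\lambda p_{uv}$ for all $u,v$.*

An undirected graph with independent edges and $B_i=0$ is equivalent to a $1$-reciprocal network. Indeed, of two opposite arcs, only the one leaving the endpoint befriended first affects benefit or acceptance.

### 2.2 Problem Definitions and Formulations

**Definition 2 (Min-Friending).** *Given a network and an attainable integer quota $Q\ge3$, find an adaptive, possibly randomized policy with expected benefit at least $Q$ and the least expected number of requests.*

Charging $c_u(m)$ for an accepted request and nothing for a refusal preserves the expected cost. Refusals say nothing about the arcs, so a policy can simulate them with its own coins. We may therefore assume that each step *befriends* a chosen user $u$, by asking until $u$ accepts, at cost $c_u(m)$.

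We repeatedly use the following fact.

> **(I)** The run of a policy up to its decision to befriend $u$, or its whole run if it never makes that decision, is independent of $Y_u$.

A *state* $\omega$ consists of the set $F(\omega)$ of friends and their sets $Y_u$. The *covered* users form the set $A(\omega)=\bigcup_{u\in F(\omega)}(\{u\}\cup Y_u)$. By (I), the expected benefit of a policy equals the expectation, at its final state, of
$$f(\omega)=b(F(\omega))+w(A(\omega)).$$
Let $c_u(\omega)$ be the current cost of $u$. The expected gain from befriending $u\notin F(\omega)$ is
$$g_u(\omega)=b_u+w_u\mathbf 1[u\notin A(\omega)]+\sum_{v\notin A(\omega)}p_{uv}w_v .$$
Set $g_u(\omega)=0$ for friends. This quantity never increases during a run.

Let $\pi^*$ be an optimal policy and $k$ its expected cost. Let $F^*$ and $A^*$ be its final sets of friends and covered users. Define
$$Q'=\begin{cases}Q&\text{if every nonzero }w_v\text{ is at least }1,\\ Q-1&\text{otherwise.}\end{cases}$$
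An algorithm *reaches a benefit with ratio $\alpha$* if, with probability at least $0.99$, it constructs a policy with at least that expected benefit and expected cost at most $\alpha k$. Running time includes the construction and the decisions of the policy.

### 2.3 The Need for Repeated Requests

The pseudocode of AReST asks each user at most once. However, the proof of [1, Theorem 3] sends the optimal requests after the greedy ones, which requires users who refused to be available again.

Without repetition the stated guarantee fails. In the ETC model, take one user with $B_f=100$, joined in both directions to $1000$ others, and let all other benefits be zero. Asking the others first attains $Q=50$. AReST asks the valuable user first and obtains $100\rho_0<19$. A different algorithm cannot repair this in general.

**Proposition 1.** *Suppose that refusals are final and all users share a fixed acceptance function with $a(1)>a(0)$. Unless $NP\subseteq BPP$, no polynomial-time algorithm reaches $Q-1$ on all instances in which $Q$ is attainable, whatever its cost.*

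*Proof.* It is NP-hard to decide whether a digraph with $n$ vertices and $m$ arcs has a vertex order with at least $z$ forward arcs [21]. Put $\Delta=a(1)-a(0)$ and $\kappa=a(0)\Delta$. Give each arc probability $p=\kappa/(20m^2)$. Give each user $B_f=B=\lceil20/(p\kappa)\rceil$, and set all other benefits to zero. Extending a policy so that it asks everyone cannot lower its benefit.

Let $m_v$ be the number of mutual friends of $v$ when it is asked. Then
$$|a(m_v)-a(0)-\Delta m_v|\le m_v(m_v-1),\qquad \sum_v\mathbb E[m_v(m_v-1)]\le p^2m^2 .$$
An arc $(u,v)$ contributes $p\,\mathbb E[a(m_u)\mathbf 1[u\text{ is asked before }v]]$ to $\mathbb E m_v$. Also $\Pr[m_u\ge1]\le pm$. If $X$ counts the forward arcs in the order of requests, the expected number of friends is therefore within $2p^2m^2=p\kappa/10$ of $na(0)+p\kappa\,\mathbb EX$.

Set $Q=\lfloor B(na(0)+p\kappa(z-0.1))\rfloor$. In a yes-instance $Q$ is attainable, and reaching $Q-1$ forces $\mathbb EX\ge z-0.3$. A simulated run then gives an order with $X\ge z$ with probability at least $0.7/m$. Repeating the simulation decides the instance. □

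### 2.4 Inapproximability

We use two known results.

**Set cover [19], [20].** For every $\varepsilon>0$, a polynomial-time reduction maps a formula to a set system on a universe $U$ and an integer $z$. If the formula is satisfiable, $z$ sets cover $U$. Otherwise every cover has at least $(1-\varepsilon)z\ln|U|$ sets. The universe grows polynomially with the formula, so by padding we may make $|U|$ exceed any prescribed polynomial in the original length.

**Projection games [18, Theorem 1.3].** A projection game is a bipartite graph in which each edge carries a map from left labels to right labels. Its value is the largest fraction of edges whose maps are respected by one labeling. For every $\eta>0$ there are arbitrarily large constants $R$ such that, with at most $R$ labels, it is NP-hard to distinguish value at least $1-\eta$ from value at most $R^{-(1-\eta)}$.

The next lemma shows that it is hard to supply a second mutual friend cheaply, even when $M$ of them can be supplied at almost no cost.

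**Lemma 1.** *Fix $M\ge2$ and $\varepsilon,\gamma\in(0,1)$. A randomized polynomial-time reduction maps a formula to a set $P$ and families $\mathcal T_1,\dots,\mathcal T_K$ of $M$-subsets of $P$. For $X\subseteq P$, let $\Gamma(X)$ be the set of indices $i$ such that some member of $\mathcal T_i$ has at least two points in $X$. With probability at least $0.9$:*

1. *If the formula is satisfiable, some $X$ with $|X|\le\varepsilon K$ contains a member of $\mathcal T_i$ for all but $\varepsilon K$ indices $i$.*
2. *Otherwise, there is a set $I$ of at least $(1-\varepsilon)K$ indices such that $|\Gamma(X)\cap I|\le(1+2\gamma)|X|$ for every $X$.*

*Proof.* Put $d=\lceil2/\varepsilon\rceil$, $D=\lceil20M^2/\varepsilon\rceil$ and $\zeta=\varepsilon\gamma/6$. Take $\eta<\min\{\varepsilon/(20M),\gamma/(1+\gamma)\}$. Choose $\ell$, and then $R$, so large that, with $q=M^2\ell^2R^{-(1-\eta)}$,
$$4\cdot2^d(Md/\ell)^{\zeta d}\le\tfrac1{20},\qquad Rq^{1+\gamma}\le1,\qquad e^22^dq^{\zeta d}\le\tfrac1{20}.$$

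Start with a game that has $n_1$ left vertices, and put $n_0=Dn_1$. Split each left vertex that carries a fraction $\mu$ of the edges into $D\lceil n_1\mu\rceil$ equally likely copies. The value is unchanged. There are now at most $2n_0$ left vertices, each of probability at most $1/n_0$. Let $P$ be the set of pairs (left vertex, label).

Draw $K=dn_0$ independent *stars*. A star consists of the right end of a random edge, together with $M$ independent random edges at that vertex. If the left ends of star $i$ are distinct, let $\mathcal T_i$ contain all labelings of these ends whose $M$ projections agree. Otherwise let $\mathcal T_i$ be empty.

In the satisfiable case, let $X$ be the left part of an optimal labeling. Then $|X|\le2n_0\le\varepsilon K$. Each star fails with probability at most $M\eta+M^2/D\le\varepsilon/10$. Markov's inequality gives part 1.

In the unsatisfiable case, call $X$ *thin* if it has at most $\ell$ labels at each vertex. Under any left labeling, two given edges of a star project to the same label with probability at most the value of the game. To see this, label each right vertex by the projection along a random edge. Choosing a random label of $X$ at each vertex now shows that $\Pr[i\in\Gamma(X)]\le q$ for every fixed thin $X$. Hence the probability that some thin $X$ has $|\Gamma(X)|>(1+\gamma)|X|+\zeta K$ is at most
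$$\sum_{x\ge0}\frac{(2n_0R)^x}{x!}\,2^Kq^{(1+\gamma)x+\zeta K}\le e^{2n_0}2^Kq^{\zeta K}\le\tfrac1{20}.$$
Similarly, the probability that some set of at most $K/\ell$ left vertices meets more than $\zeta K$ stars is at most $4^{n_0}2^K(Md/\ell)^{\zeta K}\le1/20$.

Suppose that neither event occurs. A set $X$ with $|X|\le K$ becomes thin after we delete its labels at no more than $K/\ell$ vertices. Therefore
$$|\Gamma(X)|\le(1+\gamma)|X|+2\zeta K,$$
and this bound is trivial for $|X|>K$.

Let $X_0$ maximize $|\Gamma(X)|-(1+2\gamma)|X|$. The maximum is nonnegative, so $\gamma|X_0|\le2\zeta K$ and $|\Gamma(X_0)|\le6\zeta K/\gamma=\varepsilon K$. Comparing $X_0$ with $X\cup X_0$ gives $|\Gamma(X)\setminus\Gamma(X_0)|\le(1+2\gamma)|X|$. Take $I$ to be the complement of $\Gamma(X_0)$. □

**Theorem 1.** *Fix a positive nondecreasing acceptance function shared by all users, and fix $\varepsilon_0>0$. Unless $NP\subseteq BPP$, no polynomial-time algorithm reaches $Q-1$ for all large $Q$ with ratio*

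1. *$(1-\varepsilon_0)\ln Q$ on $1$-reciprocal networks, or*
2. *$(\delta_1-\varepsilon_0)\ln Q$ on arbitrary networks.*

*This holds even if all arc probabilities and benefits are $0$ or $1$.*

*Proof.* Write $c=1/a$. Take $\varepsilon$ small, and choose $M\ge2$ with $c(M)\le c(\infty)+\varepsilon$. Let $S_1,\dots,S_m\subseteq U$ and $z$ come from the set cover reduction. In both constructions, *element users* have $B_f=B_{fof}=1$, all other benefits vanish, and $Q$ is the number of element users. If $\nu$ counts those left uncovered, reaching $Q-1$ means $\mathbb E\nu\le1$.

*Part 1.* Take the incidence graph of the set system, add $M$ users adjacent to all sets, and direct every edge both ways. We may assume $z\ge Mc(0)/\varepsilon$, since otherwise exhaustive search applies. In the satisfiable case, the optimum is at most $z(c(\infty)+2\varepsilon)$. A run with $N$ friends yields a cover by $N+\nu$ sets. So in the unsatisfiable case, reaching $Q-1$ costs at least $c(\infty)((1-\varepsilon)z\ln Q-1)$.

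*Part 2.* Apply Lemma 1 to the same formula with $\gamma=c(\infty)/(2c(0))$, so that
$$(1+2\gamma)(c(1)-c(\infty))\le c(0).\tag{1}$$
Pad the set cover reduction so that $|U|\ge K^{1/\varepsilon}$. Create the following users.

- An element user $(x,i)$ for each $x\in U$ and $i\le K$.
- A private copy $P_j$ of $P$ for each $j\le m$.
- A user $(j,i,\tau)$ for each $j\le m$, $i\le K$ and $\tau\in\mathcal T_i\cup\{\emptyset\}$. It has arcs from the copy of $\tau$ in $P_j$, and arcs to all $(x,i)$ with $x\in S_j$.

Then $\ln Q=\ln(K|U|)\le(1+\varepsilon)\ln|U|$.

In the satisfiable case, consider each set $S_j$ of a cover by $z$ sets. Befriend the copy in $P_j$ of the set $X$ from Lemma 1, and then a cheapest user $(j,i,\tau)$ for each $i$. The total cost is at most $zK(c(M)+2\varepsilon c(0))$.

In the unsatisfiable case, fix a run. Let $X_j$ be its friends in $P_j$, and let $J_i$ be the set of indices $j$ for which some $(j,i,\tau)$ is a friend. Such a friend costs at least $c(1)$ unless $i\in\Gamma(X_j)$, and it always costs at least $c(\infty)$. The set $X_j$ costs $c(0)|X_j|$. By Lemma 1 and (1), the non-element friends cost at least $c(1)\sum_{i\in I}|J_i|$.

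Let $e_i$ count the elements missed by the sets indexed by $J_i$. Then $|J_i|+e_i\ge(1-\varepsilon)z\ln|U|$. Each corresponding element user is either uncovered or befriended at cost $c(0)\ge c(1)$. The expected cost is therefore at least
$$c(1)\big((1-\varepsilon)^2zK\ln|U|-1\big).$$

The two gaps are $(1-O(\varepsilon))\ln Q$ and $(\delta_1-O(\varepsilon))\ln Q$. A run costs at most $c(0)n$, so simulation estimates the expected cost of a policy to within $1$ in polynomial time. For small $\varepsilon$, either ratio in the theorem would decide satisfiability with bounded error. □

## 3 Adaptive Pricing Strategies

### 3.1 Algorithm Description

Let $g_{\max}=\max_ug_u(\emptyset)$. Then $Q\le g_{\max}\mathbb E|F^*|\le g_{\max}k$. If $g_{\max}\ge Q$, befriending a maximizer with probability $Q/g_{\max}$ reaches $Q$ with ratio $C$. From now on we assume $g_{\max}<Q$, and hence $k>1$.

Both algorithms run in stages. Given $0<\varepsilon\le1$, stage $j$ is willing to pay the *price*
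$$t_j=(1+\varepsilon)^j/Q$$
per unit of benefit. Let $\omega_j$ be the state after stage $j$ when all stages are run, with $\omega_0=\emptyset$. Put $f_j=\mathbb Ef(\omega_j)$.

> **Algorithm 1: PRICE**
> 1. Compute an index $r$ and a probability $\theta$ by simulation (Lemma 3).
> 2. Run stages $1,\dots,r$.
> 3. With probability $\theta$, run stage $r+1$.

There are two rules for a stage. The first, for reciprocal networks, occasionally befriends a newly covered user in order to create mutual friends.

> **Stage rule SAMPLE**
> While some non-friend $u$ has $t_jg_u(\omega)>c_u(\omega)$:
> 1. Befriend $u$ (a *regular* step).
> 2. Mark each user $x$ newly covered by this step, independently, with probability $\beta_jt_jw_x$.
> 3. Befriend all marked non-friends (*auxiliary* steps).

This rule uses $\varepsilon=1/\lceil\ln Q\rceil$, an integer $M\ge1$, and a guess $\hat k\ge 1$ of $k$. Let $j_0$ be the first index with $t_j\ge\hat k/Q$, and let $j_1$ be the last with $t_j\le4C\hat k$. Set
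$$\sigma_j=\frac{4CM}\lambda+\varepsilon(j-j_0),\qquad\beta_j=\frac{M}{\lambda\sigma_j}\qquad(j_0<j\le j_1),$$
and $\beta_j=0$ for all other $j$. We build the policy for every power of two $\hat k\le2Cn$. We estimate each expected cost to within $1$ by simulation, and keep the cheapest policy.

The second rule, for arbitrary networks, looks ahead a constant number of steps. Put
$$H=\lceil C/\varepsilon\rceil,\qquad W=\lceil64C^4/\varepsilon^4\rceil,\qquad L=W^{H+1}.$$
At price $t$, the *net value* of a policy started in $\omega$ is $t$ times its expected gain, minus its expected cost. Let $V_h(\omega)$ be the largest net value attainable with at most $h$ new friends. Then $V_0=0$ and
$$V_h(\omega)=\max\Big\{0,\ \max_{u\notin F(\omega)}\big[tg_u(\omega)-c_u(\omega)+\mathbb EV_{h-1}(\omega+(u,Y_u))\big]\Big\}.\tag{2}$$
Define $\hat V_h$ by the same recurrence, with each expectation replaced by an average over samples of $Y_u$ drawn once in advance.

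> **Stage rule LOOK**
> While $\hat V_L(\omega)>\varepsilon/2$ at price $t_j$, run one *episode*: follow the maximizing choices for $\hat V_L,\hat V_{L-1},\dots,\hat V_1$, ending the episode if the maximum is $0$. All steps are regular.

The common part of the analysis uses two properties of these rules.

- **(P1)** $t_jg_u(\omega_j)\le2C$ for every user $u$.
- **(P2)** The expected cost of the regular steps in stage $j$ is at most $t_j$ times their expected gain.

Property (P1) holds for $j=0$. Its validity for $j-1$ implies that, throughout stage $j$,
$$t_jg_u(\omega)\le4C\quad\text{for all }u.\tag{3}$$
In particular, $t_jw_x\le4C$ for every uncovered $x$, because $g_x\ge w_x$. Since $\beta_j\le1/(4C)$, the marking probabilities are at most $1$. SAMPLE satisfies (P1) and (P2) by its loop condition.

### 3.2 Efficient Implementation

Let $\mu$ be the least positive number among all $b_u$ and $w_u$. Let $J$ be the first index with $t_J\mu>2C$. This index is polynomial in the input size, and no later stage is needed.

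**Lemma 2.** *For fixed $C$ and $\varepsilon$, LOOK runs in polynomial time. With probability at least $0.999$ over its samples, it satisfies (P1), (P2), and $V_L(\omega_j)\le\varepsilon$ at price $t_j$, for all $1\le j\le J$.*

*Proof.* On states satisfying (3) we have $0\le V_h\le4CL$ for $h\le L$. There are at most $2^{n^2+n}$ states. Put $\xi=\varepsilon/(6L^2)$. By Hoeffding's inequality and a union bound, polynomially many samples estimate every expectation in (2) to within $\xi$, for all these states and all $J$ prices.

By induction, each bracket in the recurrence for $\hat V_h$ is within $h\xi$ of the true bracket. Each choice in an episode therefore loses at most $2L\xi$. The episode has net value at least $\hat V_L-3L^2\xi\ge0$, which gives (P2). When the stage ends, $V_L\le\varepsilon/2+L\xi\le\varepsilon$. Thus $t_jg_u\le C+\varepsilon$, which gives (P1).

Every episode adds a friend, and the recursion has constant depth and polynomial branching. □

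**Lemma 3.** *In polynomial time, and with any prescribed inverse-polynomial failure probability, one can find $r<J$ and $\theta$ such that the expected benefit $\bar f=(1-\theta)f_r+\theta f_{r+1}$ of PRICE satisfies*
$$Q'\le\bar f\le Q'+1/t_r.$$

*Proof.* Let $Q_{\max}=b(V)+w(V)$. By (P1),
$$0\le Q_{\max}-f(\omega_j)\le\sum_ug_u(\omega_j)\le2Cn/t_j.$$
Also $f(\omega_J)=Q_{\max}$, since a missing positive term would give some $g_u(\omega_J)\ge\mu$. By Hoeffding's inequality, polynomially many simulations give estimates $\ell_j\in[f_j-1/t_j,f_j]$, with $\ell_0=0$ and $\ell_J=Q_{\max}$. Let $r+1$ be the first index with $\ell_{r+1}\ge Q'$. Choose $\theta$ so that $(1-\theta)\ell_r+\theta\ell_{r+1}=Q'$. □

## 4 Theoretical Performance Analysis

We assume that the preprocessing has succeeded. Run PRICE and $\pi^*$ separately on the same random arcs, with independent coins. Put $T_x=t_j$ if PRICE first covers $x$ in a regular step of a stage $j\le r$, and put $T_x=0$ otherwise. The following lemma reduces both theorems to bounding the prices of the users covered by $\pi^*$.

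**Lemma 4.** *For either stage rule:*

1. *$f_r\le2Q$, and $t_j(\bar f-f_j)\le3Ck$ for all $j\le r$.*
2. *$T_x\le4Ck$ whenever $w_x>0$.*
3. *The expected cost of the regular steps is at most $\mathbb E\sum_{x\in A^*}w_xT_x+13Ck$.*

*Proof.* Condition on $\omega_j$. Any benefit that $\pi^*$ collects beyond $\omega_j$ comes from friends outside $F(\omega_j)$. By (I) and (P1), each of them contributes at most $2C/t_j$ in expectation. Hence
$$Q-f_j\le\mathbb E\big[b(F^*\setminus F(\omega_j))+w(A^*\setminus A(\omega_j))\big]\le2Ck/t_j.\tag{4}$$
Part 1 follows from (4), Lemma 3 and $1/t_r\le Q$.

For part 2, suppose first that $Q'=Q$. Then $w_x\ge1$, and (3) gives $T_x\le4C$. If $Q'=Q-1$, then $1-1/t_r\le Q-f_r\le2Ck/t_r$, so $T_x\le t_r\le3Ck$.

For part 3, stage $r+1$ contributes at most
$$\theta t_{r+1}(f_{r+1}-f_r)=t_{r+1}(\bar f-f_r)\le6Ck.$$
By (P2), we may pay for the earlier regular steps by charging each term $b_u$ or $w_x$ that they collect at the price of its stage. There are three kinds of terms.

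- A term $b_u$ with $u\in F^*$ is charged at most $4C$, by (3). These charges total at most $4Ck$ in expectation.
- The terms that $\pi^*$ does not collect have expected sum at most $f_r-Q+2Ck/t_r\le3Ck/t_r$, by (4). Their prices are at most $t_r$, so they are charged at most $3Ck$.
- The remaining terms are the $w_x$ with $x\in A^*$. □

### 4.1 Reciprocal Networks: A Special Case

Suppose that the algorithm pays a large amount to cover the neighbors of a user $u$. It is then likely to mark some of them, and by reciprocity they become mutual friends of $u$. From then on $u$ is cheap, which limits the prices of its remaining neighbors. The rate $\beta_j$ is chosen so that the charges before and after this moment add up to a single logarithm.

In this subsection, hidden constants are polynomial in $C$, $M$ and $1/\lambda$. We analyze the guess $k\le\hat k<2k$. Let $T'_x=T_x\mathbf 1[T_x>t_{j_0}]$.

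**Lemma 5.** *Suppose that the network is $\lambda$-reciprocal and the stage rule is SAMPLE. Let $\mathcal H$ be a history of $\pi^*$ ending with the decision to befriend $u$. Let $S$ be the set of users other than $u$ that are uncovered in $\mathcal H$. Then*
$$\mathbb E\Big[\sum_{x\in S\cap Y_u}w_xT'_x\ \Big|\ \mathcal H\Big]\le c_u(M)\ln Q+O(1).$$

*Proof.* Condition on $\mathcal H$. The sets $Y_x$ for $x\in S\cup\{u\}$ are still independent and have their original distributions.

The users that PRICE covers in the step that befriends $u$ contribute at most $4C$ in expectation, by (I) and (3). After that step, no member of $Y_u$ is uncovered. Call $x\in S$ *eligible* if $w_xT'_x>0$ and PRICE covers $x$ before any step that befriends $u$. By (I), eligible users contribute $\mathbb EZ$, where
$$Z=\sum_{x\text{ eligible}}p_{ux}w_xT_x.$$
By Lemma 4, they are all covered in stages $j_0<j\le j_1$.

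Order the eligible users by the step that covers them. Within a step, put the befriended user first if it is eligible, and use a fixed order for the others. Call an eligible $x$ a *hit* if it is marked and $u\in Y_x$. Let $j^*$ be the stage of the $M$-th hit, or $j_1$ if there are fewer than $M$ hits.

Consider the event that $x$ is eligible, is covered in stage $j$, and is preceded by fewer than $M$ hits. It depends neither on $Y_x$ nor on the coin that marks $x$. Given this event, $x$ is a hit with probability
$$\beta_jt_jw_xp_{xu}\ge\frac M{\sigma_j}\,p_{ux}w_xt_j.$$
The terms of $Z$ preceded by fewer than $M$ hits therefore have expected sum at most the expected sum of $\sigma_j/M$ over the first $M$ hits. This is at most $\mathbb E\sigma_{j^*}$. The other terms from stage $j^*$ sum to at most $4C$, by (3).

For $i\ge j^*$, let $G_i$ be the sum of $p_{ux}w_x$ over eligible users covered after stage $i$. If $G_i>0$, then $u$ is a non-friend in $\omega_i$ with at least $M$ mutual friends. The loop condition then gives $t_iG_i\le t_ig_u(\omega_i)\le c_u(M)$. So the terms from stages after $j^*$ sum to
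$$t_{j^*}G_{j^*}+\varepsilon\sum_{j^*\le i<j_1}t_iG_i\le c_u(M)\big(1+\varepsilon(j_1-j^*)\big).$$

Adding the three bounds and using $c_u(M)\ge1$, we get
$$\mathbb EZ\le c_u(M)\,\varepsilon(j_1-j_0)+4CM/\lambda+5C.$$
Finally, $\varepsilon(j_1-j_0)\le(1+\varepsilon)\ln(4CQ)=\ln Q+O(1)$. □

**Theorem 2.** *Fix $C$, $M\ge1$ and $\lambda>0$. On $\lambda$-reciprocal networks with repeated requests and acceptance probabilities at least $1/C$, PRICE with SAMPLE runs in polynomial time and reaches $Q-1$ with ratio*
$$\delta_M\ln Q+O(\ln\ln Q).$$
*If every nonzero $B_{fof}(v)$ is at least $1$, it reaches $Q$ with this ratio.*

*Proof.* Lemma 3 gives the benefit for every guess, so it suffices to bound the cost for $k\le\hat k<2k$.

Prices at most $t_{j_0}$ contribute at most $t_{j_0}f_r\le8k$ to $\mathbb E\sum_{x\in A^*}w_xT_x$. For the other prices, assign each $x\in A^*$ to the first friend $u$ of $\pi^*$ that covers it. The term $x=u$ is at most $4C$, and Lemma 5 bounds the rest. Moreover, $c_u(M)$ is at most $\delta_M$ times what $\pi^*$ pays for $u$. By Lemma 4, the regular steps cost at most $k(\delta_M\ln Q+O(1))$.

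For the auxiliary steps, divide the stages $j_0+1,\dots,j_1$ into consecutive blocks of length $1/\varepsilon$, numbered $h=0,1,\dots$. There are at most $\ln Q+O(1)$ blocks. Suppose that block $h$ begins after stage $i\le r$; later blocks are not run. Its prices are at most $et_i$, and its rates are at most $M/(\lambda(h+4))$. Its expected gain is at most $\bar f-f_i\le3Ck/t_i$. It therefore marks at most $3eCMk/(\lambda(h+4))$ users in expectation, each costing at most $C$. Summing over $h$ gives $O(k\ln\ln Q)$. □

### 4.2 Arbitrary Networks: A Generalization

Without reciprocity, covering the neighbors of a user need not make that user cheaper. Instead, we cut the run of $\pi^*$ into pieces small enough for LOOK to examine, while keeping one mutual friend for most users that had one.

The difficulty is a friend $u$ through which many later users are reached. The optimal policy may use them only when $Y_u$ is exceptionally favorable, whereas a new attempt sees a typical $Y_u$. We control this with the following result.

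**Talagrand's inequality [15, Theorem 4.1.1].** Let $Y$ be a random subset of $V$ with independent memberships, and let $\mathcal G$ be a family with $\Pr[Y\in\mathcal G]>0$. Define
$$d(Y,\mathcal G)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{y\in\mathcal G}\sum_{x\in Y\triangle y}\alpha_x.$$
Then $\mathbb E\exp(d(Y,\mathcal G)^2/4)\le1/\Pr[Y\in\mathcal G]$.

**Lemma 6.** *Suppose that $V_L(\omega)\le\varepsilon$ at price $t$. Run any policy $\pi$ from the empty state, on arcs conditioned to agree with $\omega$. If $A_\pi$ is the set it covers, then*
$$t\,\mathbb E\,w(A_\pi\setminus A(\omega))\le(\delta_1+7\varepsilon)\,\mathbb E\,\mathrm{cost}(\pi).$$

*Proof.* By conditioning on its coins, assume that $\pi$ is deterministic. Let $N\le\mathrm{cost}(\pi)$ be its number of friends. The *parent* of a friend $v$ is the earliest previous friend $u$ with $v\in Y_u$, if there is one. This defines a forest. Put $\hat c_v=c_v(1)$ if $v$ has a parent, and $\hat c_v=c_v(0)$ otherwise. Then $\sum_v\hat c_v\le\delta_1\mathrm{cost}(\pi)$.

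*Pieces.* Fix a residue modulo $H$ such that the expected number of friends whose depth has this residue is at most $\mathbb EN/H$. Call these friends *cut*. Assign each friend to a piece at the moment it is chosen, as follows.

- A root or a cut friend opens a new *plain* piece.
- The first $W$ uncut children of $u$ join the piece of $u$.
- The later uncut children of $u$ are grouped, in order, into batches of at most $W$, each filled before the next begins. Each batch opens a new piece *anchored at $u$*.

A piece has at most $W$ top vertices, at most $H$ levels, and branching at most $W$. It therefore has fewer than $L$ members.

The *value* of a piece is $t$ times the weight that its members cover outside $A(\omega)$, minus the sum of their costs $\hat c_v$. Coverage is subadditive, so it suffices to show that the values have expected sum at most $7\varepsilon\,\mathbb EN$. Let $\mathcal H$ be a history ending with the choice of the first member of a piece. Write $\mathrm{val}(\mathcal H)$ for the conditional expected value of that piece. We may replace each value by the corresponding $\mathrm{val}(\mathcal H)$.

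*Replaying a piece.* Every such $\mathcal H$ defines a policy started in $\omega$, which simulates $\pi$ onward from $\mathcal H$. When $\pi$ chooses a member $v$ of the piece, the policy befriends $v$, unless $v$ is already a friend, and passes the real $Y_v$ to the simulation. For any other user it draws a fictitious set from that user's distribution given $\omega$. Membership is decided before $Y_v$ is seen, so the simulation has the law of $\pi$ given $\mathcal H$. A member $v$ that is a root, or whose parent lies in the piece, costs at most $\hat c_v$ in the replay.

*Plain pieces.* The replay has net value at most $\varepsilon$. Hence $\mathrm{val}(\mathcal H)\le\varepsilon$ if the first member is a root, and $\mathrm{val}(\mathcal H)\le\varepsilon+C$ otherwise. Plain pieces contribute at most $(\varepsilon+C/H)\mathbb EN\le2\varepsilon\,\mathbb EN$.

*Anchored pieces.* Fix $u$. For a history $\mathcal H$ that opens a piece anchored at $u$, let $z_x(\mathcal H)$ be the conditional probability that $x$ belongs to its batch. For $y\subseteq V$, define
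$$\Psi(y)=\max\Big\{0,\ \max_{\mathcal H}\Big[\mathrm{val}(\mathcal H)-C\sum_{x\notin y}z_x(\mathcal H)\Big]\Big\},$$
where $\mathcal H$ ranges over all such histories of positive probability.

Consider the following policy from $\omega$. It befriends $u$ if necessary and observes $y=Y_u$. If $\Psi(y)>0$, it replays a maximizing history; the simulation keeps the value of $Y_u$ recorded in that history. A batch member $x$ costs at most $\hat c_x$ if $x\in y$, and at most $C$ otherwise. This policy makes at most $L$ friends and has net value at least $\mathbb E\Psi(Y_u)-C$. Thus $\mathbb E\Psi(Y_u)\le2C$.

By Markov's inequality, $\mathcal G=\{y:\Psi(y)\le4C\}$ has probability at least $1/2$. Let $d_u=d(Y_u,\mathcal G)$. Talagrand's inequality and $e^x\ge x^2/2$ give $\mathbb Ed_u^4\le64$.

Now consider an actual run of $\pi$, in which $u$ has $N_u$ uncut children. Its anchored pieces open at histories $\mathcal H_1,\dots,\mathcal H_q$, where $q\le N_u/W$. Let $Z_x=\sum_iz_x(\mathcal H_i)$. The vector $Z$ is supported on $Y_u$, so some $y\in\mathcal G$ satisfies $\sum_{x\notin y}Z_x\le d_u\|Z\|_2$. Using this one set $y$ for all $q$ histories gives
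$$\sum_i\mathrm{val}(\mathcal H_i)\le4Cq+Cd_u\|Z\|_2\le\varepsilon N_u+\varepsilon\|Z\|_2^2+\Phi_u\mathbf 1[N_u>W],\tag{5}$$
where $\Phi_u=C^2d_u^2/\varepsilon$. The last step uses the AM–GM inequality and the fact that $Z=0$ when $N_u\le W$.

A user belongs to at most one batch, so $\mathbb E[\sum_{i'\ge i}z_x(\mathcal H_{i'})\mid\mathcal H_i]\le1$. Consequently,
$$\mathbb EZ_x^2\le2\,\mathbb E\sum_iz_x(\mathcal H_i)\sum_{i'\ge i}z_x(\mathcal H_{i'})\le2\,\mathbb EZ_x,$$
and therefore $\mathbb E\|Z\|_2^2\le2\,\mathbb EN_u$.

For the last term of (5), distinguish whether $\Phi_u\le\varepsilon W$. This gives
$$\Phi_u\mathbf 1[N_u>W]\le\varepsilon N_u+\frac{\Phi_u^2}{\varepsilon W}\,\mathbf 1[\pi\text{ befriends }u].$$
The variable $\Phi_u$ depends only on $Y_u$, so it is independent of the last indicator by (I). Also $\mathbb E\Phi_u^2/(\varepsilon W)\le64C^4/(\varepsilon^3W)\le\varepsilon$.

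The right side of (5) thus has expectation at most $4\varepsilon\,\mathbb EN_u+\varepsilon\Pr[\pi\text{ befriends }u]$. Summing over $u$, anchored pieces contribute at most $5\varepsilon\,\mathbb EN$. □

**Theorem 3.** *Fix $C$ and $\varepsilon_0>0$. On arbitrary networks with repeated requests and acceptance probabilities at least $1/C$, PRICE with LOOK runs in polynomial time and reaches $Q-1$ with ratio*
$$(\delta_1+\varepsilon_0)\ln Q+O(C\ln 2C).$$
*If every nonzero $B_{fof}(v)$ is at least $1$, it reaches $Q$ with this ratio.*

*Proof.* Lemmas 2 and 3 give the running time and the benefit. Let $\mathcal J$ be the set of indices $j<r$ with $k/Q\le t_j\le4Ck$. These indices are positive because $k>1$. Since $t_{j+1}-t_j=\varepsilon t_j$, Lemma 4(2) implies that, whenever $w_x>0$,
$$T_x\le\frac{2k}Q\mathbf 1[x\in A(\omega_r)]+\varepsilon\sum_{j\in\mathcal J}t_j\mathbf 1[x\notin A(\omega_j)].$$
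Apply Lemma 6 to $\pi^*$ conditionally on each $\omega_j$, and then average. We obtain
$$\mathbb E\sum_{x\in A^*}w_xT_x\le4k+\varepsilon|\mathcal J|(\delta_1+7\varepsilon)k.$$
Here $\varepsilon|\mathcal J|\le\varepsilon+(1+\varepsilon)\ln(4CQ)$ and $\delta_1\le C$. Choose $\varepsilon=\min\{1,\varepsilon_0/(C+14)\}$, so that $(1+\varepsilon)(\delta_1+7\varepsilon)\le\delta_1+\varepsilon_0$. Lemma 4(3) completes the proof. □

**Corollary 1.** *Consider the fitted ETC model with repeated requests and integer benefits. The full quota $Q$ can be reached in polynomial time with ratio $\ln Q+O(\ln\ln Q)$ on $1$-reciprocal networks. On arbitrary networks it can be reached, for every fixed $\varepsilon>0$, with ratio*
$$\Big(\frac1{\rho_0+\rho_1\ln2}+\varepsilon\Big)\ln Q+O(1).$$
*Unless $NP\subseteq BPP$, the coefficients $1$ and $1/(\rho_0+\rho_1\ln2)\approx2.96$ are optimal.*

*Proof.* Since $\rho_0+\rho_1\ln37>1$, we have $\delta_{36}=1$ and $\delta_1=1/a(1)$. Apply Theorems 1–3. □

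The corresponding coefficient in [1, Corollary 3] is $1/\rho_0\approx5.55$, for benefit $Q-1$.

## 5 Conclusion

With repeated requests and a fixed acceptance function, the best polynomial-time coefficient of $\ln Q$ for Min-Friending is $1$ in reciprocal networks and $\delta_1$ in directed networks, unless $NP\subseteq BPP$. For integer benefits, no part of the quota has to be given up.

The improvements are asymptotic in $Q$, and we have not evaluated the algorithms experimentally. SAMPLE uses only marginal gains and simulation. LOOK has depth $(C/\varepsilon)^{O(C/\varepsilon)}$ and is of theoretical interest. It remains open whether the coefficient $\delta_1$ can be approached by a practical algorithm, and whether the $O(\ln\ln Q)$ term in Theorem 2 can be made constant.

## References

[1] X. Li, J. D. Smith, T. Pan, T. N. Dinh, and M. T. Thai. Quantifying privacy vulnerability to socialbot attacks: An adaptive non-submodular model. *IEEE Transactions on Emerging Topics in Computing*. DOI 10.1109/TETC.2018.2840433.

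[2] Y. Boshmaf, I. Muslukhov, K. Beznosov, and M. Ripeanu. The socialbot network: When bots socialize for fame and money. In *ACSAC*, 2011.

[3] J. D. Smith and M. T. Thai. Deterministic & adaptive non-submodular maximization via the primal curvature. arXiv:1702.07002.

[4] X. Li, T. Pan, G. Tong, and K. Pan. Adaptive crawling with cautious users. In *ICDCS*, 2019.

[5] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

[6] F. Nan and V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem. *IEEE Transactions on Information Theory*, 63, 2017.

[7] L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, 71, 2021.

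[8] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[9] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.

[10] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

[11] C. Borgs, M. Brautbar, J. Chayes, S. Khanna, and B. Lucier. The power of local information in social networks. In *WINE*, 2012.

[12] S. Khuller and S. Yang. Revisiting connected dominating sets: An optimal local algorithm? In *APPROX*, 2016.

[13] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[14] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[15] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

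[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.

[17] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *ITCS*, 2024.

[18] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*, 2024. arXiv:2404.07441.

[19] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 11, 2015.

[20] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[21] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
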